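# The shape of memory and optimality with internal habits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the growth model with multiplicative internal habits of Carroll et al. [8, 9], the habit stock is an exponentially weighted average of past consumption. We ask: i) Does balanced growth remain optimal under other weights? ii) Do optimal paths still approach it? We take relative risk aversion $\sigma\in(0,1)$, habit intensity $\gamma\in(0,1)$, and discount rates at which the balanced path grows and has finite utility. Consumption $s$ years ago has weight $s^m\phi(s)$, where $m\ge0$ and $\phi$ is positive, continuous and log-convex on $[0,\infty)$. We prove that the balanced path is optimal, from its own initial data, at all these discount rates if and only if $\sigma\ge\gamma m/(1+\gamma m)$. In that case optimal paths exist from every positive capital stock and every bounded nonzero history, and they all converge to balanced growth. Otherwise we find the exact discount rate below which attainable utility is unbounded.

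**JEL Classification:** C61, D91, E21, O40

**Keywords:** Endogenous Growth; Habit Formation; Distributed Lags; Sufficient Conditions of Optimality; Turnpike.

## 1 Introduction

Carroll et al. [8, 9] explained how faster growth can raise savings by means of an AK model in which agents enjoy $c/h^\gamma$, where $h$ is an average of their own past consumption. Their utility function is not jointly concave, so the first order conditions only deliver a candidate solution. Bambi and Gozzi [6] showed by Dynamic Programming that this candidate is the unique optimum when $\sigma>1$. They also state, without giving the proof, that the same holds when $\sigma<1$, and they contrast this with the discrete time findings of Alonso-Carrera et al. [2].

Later work on multiplicative habits has added noise (Aleandri et al. [1]), a second good (Bambi et al. [5]) and loss aversion (Angoshtari et al. [3]), or has used geometric averages (Kamma and Pelsser [12]). All these contributions keep exponential weights. Finite memory has been studied by Augeraud-Veron et al. [4], but for subtractive habits, where the problem is concave.

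Exponential weights are a strong assumption. They imply that the most recent consumption always counts most, whereas it may take time to get used to a standard of living. The usual description of such a delay is a hump-shaped lag distribution (Solow [15]). The balanced growth rate does not depend on the weights, and the balanced path satisfies the first order conditions for all of them. To our knowledge, it has not been asked whether its *optimality* depends on them.

In this paper we show that, for $\sigma<1$, it does.¹ We consider weights $s^m\phi(s)$ with $\phi$ positive, continuous and log-convex, and discount rates at which the balanced path grows and has finite utility. The answer is governed by the inequality
$$\gamma m(1-\sigma)\le\sigma .$$
When it holds, the balanced path is the unique optimum from its own initial data. Moreover, optimal paths exist from all bounded nonzero histories and converge to balanced growth. When it fails, a sufficiently patient agent obtains unbounded utility from long fasts followed by short binges. For some weights and discount rates, optimal paths then exist but none of them converges to balanced growth. For $m=0$ we also prove uniqueness from all such histories. This covers the exponential case stated in [6] and extends it to power-law forgetting.

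The state of our problem is in general infinite dimensional, so the reduction to one variable used in [6] is not available. We rely instead on an integral inequality for the ratio of consumption to habits. Its proof applies Jensen's inequality to the logarithm of a renewal equation, as Clairambault et al. [10] do to bound Floquet eigenvalues by geometric means. A geometric mean is too weak for our purpose. The new step is a change of clock, which replaces it by the power mean of order $1/(m+1)$.

This inequality makes the problem dissipative in the sense of Willems [16], a property closely tied to turnpike theorems (e.g. Faulwasser et al. [11]). With discounting, such theorems usually require a small discount rate (Scheinkman [14], Boldrin and Montrucchio [7]). We need no smallness condition, because utility is *convex* in the habit stock and this convexity penalizes paths that stay away from balanced growth.

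Section 2 describes the problem, Section 3 states the results and Section 4 concludes. Appendix A proves the inequality, Appendix B the positive results and Appendix C the negative ones.

¹ For $\sigma>1$, Hölder's inequality shows that the problem is concave in $\log c$ whatever the weights. This change of variable is used in [12] for geometric averages. It does not restore concavity when $\sigma<1$.

## 2 The Optimal Control Problem

Let $K$ be a probability density on $(0,\infty)$. Problem **(P)** consists in maximizing
$$\mathcal W(c):=\int_0^\infty e^{-\theta t}\,\frac{(c/h^\gamma)^{1-\sigma}}{1-\sigma}\,dt \tag{1}$$
over locally integrable controls $c$, subject to
$$\dot k=Bk-c,\qquad k(0)=k_0,\qquad k\ge0,\quad c\ge0, \tag{2}$$
$$h(t)=\int_0^\infty K(s)\,c(t-s)\,ds,\qquad c=c_0\ \text{ on }(-\infty,0). \tag{3}$$

By *initial data* we always mean a number $k_0>0$ and a bounded measurable history $c_0\ge0$ which is not a.e. zero. The supremum of (1) is denoted by $V(k_0,c_0)$. A control is *optimal* if $V$ is finite and the control attains it. Controls that agree a.e. are identified.²

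Set $p:=1-\sigma$ and $\eta:=(1-\gamma)p$. Throughout, the parameters satisfy
$$B>0,\qquad \sigma,\gamma\in(0,1),\qquad \eta B<\theta<B. \tag{4}$$
The last condition says that both
$$g:=\frac{B-\theta}{1-\eta}\qquad\text{and}\qquad\beta:=B-g=\theta-\eta g=\frac{\theta-\eta B}{1-\eta} \tag{5}$$
are positive. Our assumption on memory is the following.

**Assumption (K).** *$K(s)=s^m\phi(s)$, where $m\ge0$ is a real number, $\phi:[0,\infty)\to(0,\infty)$ is continuous and $\log\phi$ is convex.*

We call $m$ the *order* of $K$ and $\rho:=-\lim_{s\to\infty}s^{-1}\log\phi(s)\in[0,\infty)$ its *decay rate*. Since mixtures of log-convex functions are log-convex, (K) covers the following cases.

- The kernel $\rho e^{-\rho s}$ of [6, 8, 9], which has $m=0$.
- Gamma densities of shape $m+1$, and finite mixtures of those with a common shape.
- Power laws proportional to $s^m(1+s)^{-j}$, with $j>m+1$.
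- Habits formed in $n$ stages with arbitrary positive speeds: $\dot h_i=\rho_i(h_{i-1}-h_i)$, with $h_0=c$ and $h=h_n$. Here $K(s)$ is proportional to $s^{n-1}\int e^{-s\sum\rho_ix_i}dx$, the integral being over the unit simplex. Hence $m=n-1$ and $\rho=\min\rho_i$.

Let $\kappa:=\int_0^\infty e^{-gs}K(s)ds$. For $\bar c>0$, the *balanced growth path* (BGP) is
$$(c,h,k)(t)=\bar c\,e^{gt}(1,\kappa,1/\beta).$$
It starts from the *balanced data* $k_0=\bar c/\beta$, $c_0(t)=\bar ce^{gt}$. A path *converges to balanced growth* if $e^{-gt}(c,h,k)(t)\to\bar c\,(1,\kappa,1/\beta)$ for some $\bar c>0$.

It is convenient to remove the trend. Define
$$P(s):=\frac{e^{-gs}K(s)}{\kappa},\qquad Q(t):=\int_t^\infty P,\qquad \mu:=\int_0^\infty Q,\qquad \hat P:=\int_0^\infty e^{-\beta s}P(s)ds<1. \tag{6}$$
The density $P$ satisfies (K) with the same order as $K$, and $\mu$ is its mean. Put $f:=e^{-gt}c$ and $H:=e^{-gt}h/\kappa$, and write $P*f(t):=\int_0^tP(t-s)f(s)ds$. Then
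$$H=\xi+P*f,\qquad \xi(t):=\int_0^\infty P(t+s)\,e^{gs}c_0(-s)\,ds. \tag{7}$$
Up to the factor $\kappa^{-\gamma p}/p$, problem **(P)** becomes
$$\max\ J(f):=\int_0^\infty e^{-\beta t}y\,dt\quad\text{subject to}\quad I(f):=\int_0^\infty e^{-\beta t}f\,dt\le k_0, \tag{8}$$
where $y:=f^pH^{-\gamma p}$. By homogeneity we may take $\bar c=1$. The balanced data are then $\xi=Q$, $k_0=1/\beta$, and the BGP is $f\equiv H\equiv1$.

The first order condition of (8), derived in Appendix B.4, is
$$f^{-\sigma}H^{-\gamma p}=\lambda+\gamma R,\qquad R(t):=\int_0^\infty e^{-\beta u}P(u)\,\frac{y(t+u)}{H(t+u)}\,du. \tag{9}$$
For every kernel, the BGP exhausts the budget and solves (9) with $\lambda=1-\gamma\hat P>0$. Since $y$ is strictly convex in $H$, this does not settle its optimality.

² Requiring $c>0$ and $k>0$, as in [6], does not change $V$. To see this, mix any control with a strictly positive one and use Fatou's lemma. Under (K), optimal controls turn out to be positive.

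## 3 Optimality of Balanced Growth

We proceed in three steps.

(I) We bound the time integral of a power of the ratio of consumption to habits, along any path (Appendix A).

(II) We deduce existence, optimality of the BGP and convergence (Appendix B).

(III) We show by explicit strategies that the condition found in step (II) is sharp (Appendix C).

With exponential weights one has $\rho\int_0^T(c/h-1)dt=\log(h(T)/h(0))$. This identity underlies the change of variables in [6]. The next proposition extends it to our kernels as an inequality. From now on, $\alpha:=m+1$.

**Proposition 1** *Let $P$ be a density satisfying (K), with tail $Q$ and finite mean $\mu$. Let $f\ge0$ be locally integrable and set $H^\circ:=Q+P*f$. Then, for every $T>0$,*
$$\alpha\int_0^T\Big[\Big(\frac f{H^\circ}\Big)^{1/\alpha}-1\Big]dt\le\mu\log Z(T),\qquad Z(T):=1+\frac1\mu\int_0^T(f-H^\circ)\,dt. \tag{10}$$

To state the main results, define
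$$\sigma^*:=\frac{\gamma m}{1+\gamma m},\qquad \nu:=\Big(\gamma p-\frac\sigma m\Big)^+,\qquad \theta^*:=\eta B+\nu(B+\rho), \tag{11}$$
with $\nu:=0$ if $m=0$. Note that $\nu=0$ exactly when $\sigma\ge\sigma^*$.

**Theorem 1** *Assume (4), (K) and $\sigma\ge\sigma^*$. Then the following hold.*

*(i) An optimal control exists for all initial data.*

*(ii) At balanced data, the BGP is the unique optimal path.*

*(iii) For all initial data, every optimal path converges to balanced growth.*

*(iv) If $m=0$, the optimal control is unique for all initial data.*

**Theorem 2** *Assume (4) and $\sigma<\sigma^*$, so that $m>0$.*

*(i) If (K) holds and $\theta<\theta^*$, then $V=+\infty$ for all initial data.*

*(ii) If (K) holds and $\theta>\theta^*$, then $V$ is finite and attained for all initial data.*

*(iii) If $\theta>(\eta+\nu)B$, there is a mixture $K$ of two gamma densities of shape $m+1$ with this property: for all initial data optimal paths exist, and none of them converges to balanced growth.*

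Since $\theta^*>\eta B$ when $\sigma<\sigma^*$, the two theorems give the following characterization.

**Corollary 1** *Fix $B>0$, $\sigma,\gamma\in(0,1)$ and a kernel satisfying (K). The following are equivalent:*

- *$\sigma\ge\gamma m/(1+\gamma m)$;*
- *the BGP is optimal at balanced data for every $\theta\in(\eta B,B)$;*
- *$V$ is finite for every $\theta\in(\eta B,B)$.*

The threshold has a simple interpretation. After a long fast the habit stock is negligible. An amount $M$ consumed within a short time $\varepsilon$ then builds a habit of order $M\varepsilon^m$, and yields utility of order $M^\eta\varepsilon^{\sigma-\gamma m(1-\sigma)}$. Shortening the binge pays exactly when $\sigma<\sigma^*$. Theorem 1 says that when this deviation does not pay, no other deviation from the BGP does.

For example, take $\sigma=0.5$, $\gamma=0.7$ and $B=0.05$. If habits form in one or two stages, the BGP is optimal whatever their speeds. If they form in three stages of speed $0.6$, so that the mean lag is five years, then $\theta^*=0.0725>B$. The value is then infinite at every discount rate allowed by (4).

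Two remarks concern kernels outside (K). First, the proof of Theorem 2(i) only uses a bound $K(s)\le Cs^me^{-\rho s}$. An exponential kernel shifted by any positive lag satisfies such a bound for every $m>0$. For that kernel $V=+\infty$ whenever $\theta<(1-\sigma)(B+\gamma\rho)$, however short the lag. This may help to explain why discrete and continuous time models behave differently when $\sigma<1$.

Second, log-convexity cannot simply be dropped from Theorem 1. The next result applies, for instance, to a flat moving average, which has order zero at the origin.

**Proposition 2** *Let $K$ be a bounded density with bounded support, and fix $0<\theta<B$ and $\sigma\in(0,1)$. For all $\gamma<1$ close enough to one, the BGP is not optimal at balanced data.*

## 4 Concluding Remarks

When $\sigma<1$, the shape of memory leaves the balanced growth rate unchanged but can decide whether balanced growth is optimal. For kernels satisfying (K), optimality at all the discount rates in (4) depends on the kernel only through its order of vanishing at lag zero. The exponential model of [8, 9] lies on the favourable side of the threshold for all $\sigma$ and $\gamma$. A model with sufficiently many stages of adjustment does not.

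Three questions are not settled here:

- uniqueness of the optimal control at unbalanced data when $m>0$;
- finiteness of $V$ at $\theta=\theta^*$ when $\sigma<\sigma^*$;
- the exact set of discount rates above $\theta^*$ at which the BGP is optimal, for a given kernel with $\sigma<\sigma^*$.

On the last point, Theorem 2(iii) and its proof show that a finite value is not enough.

## Appendix A: Derivations

The letter $C$ denotes positive constants which do not depend on time and may change from line to line.

### A.1 Estimates on the kernel

Under (K), $\phi$ is nonincreasing, since otherwise it would grow exponentially and $K$ would not be integrable. Hence $s^\alpha\phi(s)\le\alpha\int_0^sK\le\alpha$, and $K$ is bounded. The difference quotients of $\log\phi$ at zero increase to $-\rho$, so $\phi(s)\le\phi(0)e^{-\rho s}$.

We write $P(s)=s^me^{\psi(s)}$, with $\psi$ convex.

**Lemma 1** *Assume (4) and (K), and fix initial data and $\rho'>\rho$. There are $\varepsilon_0>0$ and $C$ such that, for all $s,t\ge0$,*
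$$P(t)\le Ce^{-gt},\qquad Q(t+s)\ge e^{\psi(s)-\psi(0)}Q(t), \tag{12}$$
$$\varepsilon_0Q(t)\le\xi(t)\le Ce^{-gt},\qquad \xi(t)\ge C^{-1}e^{-(g+\rho')t}. \tag{13}$$

**Proof.** The two exponential upper bounds hold because $K$ and $c_0$ are bounded and $K$ is integrable. Convexity of $\psi$ and monotonicity of $\phi$ give
$$\psi(t)+\psi(s)-\psi(0)\le\psi(t+s)\le\psi(t)-gs .$$
The left inequality yields $P(t+s)\ge e^{\psi(s)-\psi(0)}P(t)$, and so the second part of (12).

Since $(1+t)(1\wedge s)\le t+s\le(1+t)(1+s)$, the same two inequalities give
$$\xi(t)\ge C^{-1}(1+t)^me^{\psi(t)},\qquad Q(t)\le C(1+t)^me^{\psi(t)}.$$
The lower bounds in (13) follow, because $\psi(t)/t\to-(g+\rho)$. ∎

### A.2 Proof of Proposition 1

We use two identities. By Fubini's theorem, every locally integrable $w$ satisfies
$$\int_0^t(w-P*w)=\int_0^tQ(u)\,w(t-u)\,du. \tag{14}$$
Also $\psi'\le0$, and $u^\alpha e^{\psi(u)}\le C\int_{u/2}^uP\to0$ as $u\to\infty$. Integration by parts therefore gives
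$$\int_0^\infty u\,\psi'(u)P(u)\,du=-\alpha. \tag{15}$$

Extend $f$ by $1$ on $(-\infty,0)$. Using (14) with $w=f-1$, we get
$$H^\circ(t)=\int_0^\infty P(u)f(t-u)du,\qquad \mu Z(t)=\int_0^\infty Q(u)f(t-u)du>0. \tag{16}$$

*Step 1: reduction.* It suffices to treat the case $1/n\le f\le n$. Indeed, the truncations $(f\wedge n)\vee n^{-1}$ converge to $f$ pointwise and in $L^1(0,T)$. Since $P$ is bounded, the corresponding $H^\circ$ and $Z$ converge uniformly on $[0,T]$. As $H^\circ\ge Q(T)>0$ there, Fatou's lemma applies.

Inequality (10) does not involve $f$ after time $T$. We may thus redefine $f$ on $(T,\infty)$ as the solution of the linear Volterra equation $f=H^\circ$. This solution stays in $[1/n,n]$, because its Picard iterates started from $1$ do. Now $Z(t)=Z(T)$ for all $t\ge T$.

*Step 2: change of clock.* Let $a:=(f/H^\circ)^{1/\alpha}$ on $[0,T]$ and $a:=1$ elsewhere. The map $t\mapsto\int_0^ta$ is a bi-Lipschitz bijection of $\mathbb R$. Call $\tau$ its inverse, and set
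$$X:=\int_0^Ta,\qquad v:=\tau'=\frac1{a\circ\tau},\qquad F:=(f\circ\tau)\,v .$$
Then $v=1$ outside $[0,X]$ and $\int(v-1)=T-X$. The function $\log F$ is bounded and vanishes on $(-\infty,0)$. We must show that $\alpha(X-T)\le\mu\log Z(T)$.

For $t>0$ we have $f(t)=a(t)^\alpha\int_{-\infty}^tP(t-s)f(s)ds$. Substituting $t=\tau(x)$ and $s=\tau(x-u)$ gives
$$F(x)=v(x)^{-m}\int_0^\infty P(\Delta)\,F(x-u)\,du,\qquad \Delta:=\int_{x-u}^xv. \tag{17}$$

*Step 3: Jensen's inequality.* By concavity of the logarithm and convexity of $\psi$,
$$\log\frac{P(\Delta)}{P(u)}=m\log\frac\Delta u+\psi(\Delta)-\psi(u)\ \ge\ \frac mu\int_{x-u}^x\log v+\psi'(u)\int_{x-u}^x(v-1)=:E(x,u).$$
Insert this bound in (17) and apply Jensen's inequality for the probability $P(u)du$. For a.e. $x>0$ we obtain
$$\log F(x)-P*\log F(x)\ \ge\ -m\log v(x)+\int_0^\infty P(u)E(x,u)\,du. \tag{18}$$

If $w$ is bounded and supported in $[0,X]$, then $\int_0^\infty\big(\int_{x-u}^xw\big)dx=u\int w$. Together with (15), this shows that $P(u)E(x,u)$ is absolutely integrable on $(0,\infty)^2$, with integral
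$$m\int\log v-\alpha\int(v-1).$$
When the right side of (18) is integrated over $(0,\infty)$, the terms in $\log v$ therefore cancel and the result is $\alpha(X-T)$.

By (14) and Jensen's inequality, the integral of the left side of (18) over $(0,Y)$ is
$$\int_0^\infty Q(u)\log F(Y-u)\,du\ \le\ \mu\log\Big(\frac1\mu\int_0^\infty Q(u)F(Y-u)\,du\Big).$$
For $u<Y-X$ we have $F(Y-u)=f(\tau(Y)-u)$. By (16), the last integral thus differs from $\mu Z(\tau(Y))=\mu Z(T)$ by at most $C\int_{Y-X}^\infty Q$. Letting $Y\to\infty$ proves (10). ∎

## Appendix B: Existence, Optimality and Convergence

In this appendix (4) and (K) hold. We set $q:=f/H$, so that $y=q^{\gamma p}f^\eta$.

### B.1 Bounds along admissible paths

**Lemma 2** *Given the initial data, there is $C$ such that, for every admissible $f$ and every $T>0$,*
$$\int_0^Tq^{1/\alpha}\le C(1+T),\qquad \int_0^T\big[\alpha(q^{1/\alpha}-1)-(f-H)\big]\le C. \tag{19}$$

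**Proof.** Let $S:=\int_0^TQ(T-s)f(s)ds$. By (13), $H\ge\varepsilon_0Q+P*f$. Proposition 1, applied to $f/\varepsilon_0$, then gives
$$\alpha\int_0^T(q^{1/\alpha}-1)\le\mu\log\Big(1+\frac S{\varepsilon_0\mu}\Big).$$
The first bound follows from $S\le k_0e^{\beta T}$. For the second, the right side is at most $S+C$. By (14), $S=\int_0^T(f-H)+\int_0^T\xi$, and $\xi$ is integrable. ∎

### B.2 Existence: proof of Theorems 1(i) and 2(ii)

In both statements $\theta>\theta^*$. Write
$$y=(q^{1/\alpha})^{\alpha(\gamma p-\nu)}\,f^{\eta+\nu}\,H^{-\nu}.$$
The first two exponents are positive, and their sum is $p+m(\gamma p-\nu)\le1$. We apply Hölder's inequality on $[n,n+1]$ and use (19), the budget constraint, $H\ge\xi$ and (13). This gives, uniformly over admissible controls,
$$\int_n^{n+1}e^{-\beta t}y\ \le\ C(1+n)\,e^{n[-\beta+\beta(\eta+\nu)+\nu(g+\rho')]}.$$
By (5), the bracket equals $\eta B+\nu(B+\rho')-\theta$, which is negative for $\rho'$ close to $\rho$. Hence $J$ is bounded, and its tails are uniformly small.

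Let $(f_n)$ be a maximizing sequence. Along a subsequence, $z_n:=f_n^p$ converges weakly in $L^{1/p}(e^{-\beta t}dt)$ to some $z\ge0$. Put $f:=z^{1/p}$. Weak lower semicontinuity of convex integrals gives $I(f)\le k_0$ and $H(t)\le\liminf H_n(t)$ for every $t$. By Hölder's inequality,
$$\int_0^Te^{-\beta t}z_nH_n^{-\gamma p}\le\int_0^Te^{-\beta t}z_nH^{-\gamma p}+k_0^p\,\big\|(H_n^{-\gamma p}-H^{-\gamma p})^+\big\|_{L^{1/\sigma}(0,T)}.$$
On $[0,T]$ all habits are at least $\varepsilon_0Q(T)$. So the last term tends to zero by dominated convergence, and the preceding one tends to $\int_0^Te^{-\beta t}y$. The uniform tail bound now gives $J(f)\ge\lim J(f_n)$. ∎

### B.3 The balanced path: proof of Theorem 1(ii)

Define the utility flow net of its linear approximation at the BGP, and its primitive:
$$r:=y-1-p(f-1)+\gamma p(H-1),\qquad G(T):=\int_0^Tr .$$
The condition $\sigma\ge\sigma^*$ is equivalent to
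$$\alpha\gamma p+\eta\le1. \tag{20}$$
The weighted arithmetic-geometric mean inequality then gives $y\le1+\alpha\gamma p(q^{1/\alpha}-1)+\eta(f-1)$. Equivalently,
$$r\le\gamma p\,\big[\alpha(q^{1/\alpha}-1)-(f-H)\big]. \tag{21}$$

Take the balanced data $\xi=Q$, $k_0=1/\beta$, and any admissible $f$. Then $H=H^\circ$, so (10) and (21) imply
$$G(T)\le\gamma p\mu\,[\log Z(T)-Z(T)+1]\le0 .$$
Since $H-1=P*(f-1)$, we have
$$J(f)-\frac1\beta=p(1-\gamma\hat P)\Big(I(f)-\frac1\beta\Big)+\beta\int_0^\infty e^{-\beta T}G(T)\,dT\le0 .$$
As $J(1)=1/\beta$, the BGP is optimal.

Equality forces $Z\equiv1$, hence $f=H$ and $f-1=P*(f-1)$. Then $I(|f-1|)\le\hat P\,I(|f-1|)$, and so $f=1$. ∎

### B.4 Necessary conditions

Let $J(f)<\infty$, let $\zeta$ be measurable with $|\zeta|\le1$, and let $|\varepsilon|\le1/2$. Since $|P*(f\zeta)|\le H$, Taylor's formula gives
$$J\big((1+\varepsilon\zeta)f\big)=J(f)+\varepsilon p\int_0^\infty e^{-\beta t}y\Big(\zeta-\gamma\frac{P*(f\zeta)}H\Big)dt+O\big(\varepsilon^2J(f)\big), \tag{22}$$
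with a constant depending only on $p$ and $\gamma$. Denote by $D(f)$ the integral in (22) for $\zeta\equiv1$. Its integrand lies between $(1-\gamma)e^{-\beta t}y$ and $e^{-\beta t}y$.

**Lemma 3** *If $f$ is optimal, then $I(f)=k_0$, $f>0$ a.e., and (9) holds a.e. with $\lambda=D(f)/k_0>0$.*

**Proof.** Since $D(f)\ge(1-\gamma)J(f)>0$, (22) shows that the budget is exhausted.

Suppose that $f=0$ on a set $A\subset[0,T]$ of positive measure. By (12) and (13),
$$P*1_A(t)\le Q((t-T)^+)\le CH(t).$$
With $b:=I(1_A)/k_0$, the control $(1-\varepsilon b)f+\varepsilon1_A$ is admissible for small $\varepsilon>0$. Its payoff is at least
$$(1+C\varepsilon)^{-\gamma p}\Big[(1-\varepsilon b)^pJ(f)+\varepsilon^p\int_Ae^{-\beta t}H^{-\gamma p}\Big].$$
Since $p<1$, this exceeds $J(f)$ for small $\varepsilon$, a contradiction.

Finally, by Fubini's theorem the integral in (22) equals $\int e^{-\beta t}(y-\gamma fR)\zeta$. By optimality it vanishes whenever $I(f\zeta)=0$. Hence $y-\gamma fR=\lambda f$ for some constant $\lambda$, which is (9). Taking $\zeta\equiv1$ gives $\lambda k_0=D(f)$. ∎

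### B.5 Convergence: proof of Theorem 1(iii)

Let $f$ be optimal. Multiplying $f$ and the data by $b>0$ preserves optimality and multiplies $\lambda$ by $b^{\eta-1}$. We may therefore assume that $\lambda=1-\gamma\hat P$. We show that then $f$ and $H$ tend to $1$.

*Step 1: growth bounds.* By (9), $\lambda f\le y$. Hence $y\le q^{\gamma p}(y/\lambda)^\eta$, and (20) gives
$$y\le Cq^{\gamma p/(1-\eta)}\le C(1+q^{1/\alpha}).$$
From (19) and (21) we get
$$\int_0^T(y+f+H)\le C(1+T),\qquad -C(1+T)\le G(T)\le C. \tag{23}$$
In particular $\int_s^\infty e^{-\beta t}(y+f)\le Ce_s$, where $e_s:=(1+s)e^{-\beta s}$.

*Step 2: switching to balanced consumption.* Let $f_s:=f$ on $[0,s]$ and $f_s:=1$ afterwards. Let $H_s,y_s,r_s$ be the associated functions. For $u>0$ we have
$$H_s(s+u)\ge\int_0^uP\ge C^{-1}(u\wedge1)^\alpha .$$
Since $\alpha\gamma p<1$ by (20), it follows that $\int_s^\infty e^{-\beta t}y_s\le Ce^{-\beta s}$. Hence $J(f_s)$ is bounded, and
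$$\delta_s:=I(f)-I(f_s)=O(e_s),\qquad D(f_s)=\lambda k_0+O(e_s).$$

For $s$ larger than some $s_0$, the number $\varepsilon:=\delta_s/(k_0-\delta_s)$ satisfies $|\varepsilon|\le1/2$. The control $(1+\varepsilon)f_s$ costs exactly $k_0$. Optimality of $f$ and (22) therefore give
$$J(f)\ge J(f_s)+p\lambda\delta_s-Ce_s^2 .$$
Now $\int_0^\infty e^{-\beta t}(H-H_s)=\hat P\delta_s$. By our normalization of $\lambda$,
$$\int_s^\infty e^{-\beta t}(r-r_s)\,dt=J(f)-J(f_s)-p(1-\gamma\hat P)\delta_s\ge-Ce_s^2 .$$

For $t>s$ we have $r_s=\Psi(H_s)$, where
$$\Psi(x):=x^{-\gamma p}-1+\gamma p(x-1).$$
This function is strictly convex, with minimum $\Psi(1)=0$. Thus
$$0\le N(s):=\int_0^\infty e^{-\beta u}\,\Psi(H_s(s+u))\,du\le\int_0^\infty e^{-\beta u}r(s+u)\,du+C(1+s)^2e^{-\beta s}.$$
Integrating in $s$ and using (23), we find, for all $T>s_0$,
$$\int_{s_0}^TN\le\int_0^\infty e^{-\beta u}\,[G(T+u)-G(s_0+u)]\,du+C\le C .$$
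So $N$ is integrable on $(s_0,\infty)$. For each $\varepsilon'>0$ there is $C'$ such that $|x-1|\le\varepsilon'+C'\Psi(x)$ for all $x>0$. Consequently, for every $\ell>0$,
$$\iint_{T-\ell\le s\le t\le T+\ell}|H_s(t)-1|\,ds\,dt\longrightarrow0\qquad\text{as }T\to\infty. \tag{24}$$

*Step 3: convergence of the habit.* If $T+1\le s\le T+2\le t\le T+3$, then $H_s(t)\ge(\min_{[1,3]}P)\int_T^{T+1}f$. By (24), the integrals $\int_T^{T+1}f$ are therefore bounded in $T$.

Extend $f$ by zero to negative times and take any sequence $T_n\to\infty$. Along a subsequence, the measures $f(T_n+u)du$ converge vaguely to a Radon measure $\pi$ on $\mathbb R$. By (24), we may also assume that $H_{T_n+s}(T_n+t)\to1$ for a.e. pair $s<t$. For $0\le s<s'<t$ we have
$$H_{s'}(t)-H_s(t)=\int_s^{s'}P(t-u)\,(f(u)-1)\,du .$$
Translating by $T_n$ and passing to the limit gives $\int_s^{s'}P(t-u)\,(\pi(du)-du)=0$ for a.e. $t$ and a.e. $s<s'<t$. Since $P>0$ on $(0,\infty)$, $\pi$ is Lebesgue measure.

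Hence $f(T+u)du\to du$ vaguely as $T\to\infty$. The limit has no atoms, the local masses are bounded, and $P$ is continuous on $[0,\infty)$ with exponential decay. Therefore
$$H(T)=\xi(T)+\int_0^\infty P(u)f(T-u)\,du\longrightarrow1 .$$

*Step 4: convergence of consumption and capital.* By (9), a version of $f$ is
$$f=H^{-\gamma p/\sigma}\tilde f,\qquad \tilde f:=(\lambda+\gamma R)^{-1/\sigma}\le\lambda^{-1/\sigma}.$$
So $f-\tilde f\to0$, and $y/H$ is bounded on a half-line. On that half-line $R$ is the convolution of a bounded function with an integrable one, so $R$ and $\tilde f$ are uniformly continuous. The translates of $\tilde f$ converge vaguely to $1$. By the Arzelà-Ascoli theorem $\tilde f\to1$, and so $f\to1$.

Since the budget is exhausted, $e^{-gt}k(t)=\int_0^\infty e^{-\beta u}f(t+u)du\to1/\beta$. ∎

### B.6 Uniqueness: proof of Theorem 1(iv)

When $m=0$, $P$ is log-convex, and so is $\xi$ by (7). We use accumulated utility as a clock and average two optimal plans in that clock, in the spirit of McCann's displacement interpolation [13].

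Let $f_1,f_2$ be optimal, with payoff $U$. By Lemma 3, the map $t\mapsto\int_0^te^{-\beta s}y_i\,ds$ has an a.e. positive derivative. Its inverse $\tau_i:[0,U)\to[0,\infty)$ is therefore locally absolutely continuous, with $\tau_i'>0$ a.e. Put $F_i:=(f_i\circ\tau_i)\tau_i'$.

For any such clock $\tau$ and any control $f$, set $F=(f\circ\tau)\tau'$. A change of variables gives
$$I(f)=\int_0^Ue^{-\beta\tau}F\,dx,\qquad J(f)=\int_0^Ue^{-\beta\tau}F^p(\tau')^\sigma(H\circ\tau)^{-\gamma p}\,dx,$$
$$H(\tau(x))=\xi(\tau(x))+\int_0^xP\big(\tau(x)-\tau(x')\big)F(x')\,dx' .$$
For $(\tau_i,F_i)$, the integrand of $J$ equals $1$ a.e.

Define a control $f$ by $\tau:=(\tau_1+\tau_2)/2$ and $F:=\sqrt{F_1F_2}$. Log-convexity and the Cauchy-Schwarz inequality give $I(f)\le k_0$ and $H\circ\tau\le\sqrt{(H_1\circ\tau_1)(H_2\circ\tau_2)}$. Hence
$$U\ge J(f)\ge\int_0^U\Big(\frac{\tau_1'+\tau_2'}{2\sqrt{\tau_1'\tau_2'}}\Big)^\sigma dx\ge U .$$
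It follows that $\tau_1=\tau_2$ and that $f$ is optimal. By Lemma 3, $I(f)=I(f_1)=I(f_2)=k_0$. Equality in the Cauchy-Schwarz inequality now gives $F_1=F_2$, and so $f_1=f_2$. ∎

## Appendix C: Fasting Strategies

### C.1 Proof of Theorem 2(i)

Given $T>0$, set $M:=k_0e^{BT}$ and $\varepsilon:=e^{-(B+\rho)T/m}$. Let $c:=M/\varepsilon$ on $[T,T+\varepsilon]$, and $c:=0$ at all other positive times. This control is admissible.

Since $K(s)\le Cs^me^{-\rho s}$ and $\int K=1$, on $[T,T+\varepsilon]$ we have
$$h\le\|c_0\|_\infty\int_T^\infty K+CM\varepsilon^m\le C(1+T)^me^{-\rho T}.$$
Therefore
$$\mathcal W(c)\ge C^{-1}(1+T)^{-m\gamma p}\,\varepsilon^\sigma\,e^{(pB+\gamma p\rho-\theta)T}=C^{-1}(1+T)^{-m\gamma p}\,e^{(\theta^*-\theta)T}.$$
The right side tends to infinity with $T$. ∎

### C.2 Proof of Theorem 2(iii)

Choose $0<\rho_1<\rho_2$ such that
$$\eta B+\nu(B+\rho_1)<\theta<\eta B+\nu(B+\rho_2).$$
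Let $\Gamma_i$ be the gamma density with shape $m+1$ and rate $\rho_i$, and put $K_\varepsilon:=\varepsilon\Gamma_1+(1-\varepsilon)\Gamma_2$.

For $\varepsilon=0$, part (i) gives a control that beats the BGP at balanced data. These data and the admissible set do not depend on $\varepsilon$. The payoff of the BGP is continuous in $\varepsilon$, and that of the other control is lower semicontinuous by Fatou's lemma. So the BGP is still beaten for some $\varepsilon\in(0,1)$, which we fix. The kernel $K_\varepsilon$ satisfies (K) with decay rate $\rho_1$. By part (ii), optimal controls exist for all initial data.

In the variables of (8), we have a control $\hat f$ with $I(\hat f)\le1/\beta$ whose payoff for $\xi=Q$ is some $\hat J>1/\beta$. Suppose that an optimal control $f$, from any data, converges to a positive limit. By scaling, we may take this limit to be $1$.

After time $s$, replace $f(s+\cdot)$ by $b_s\hat f$, where $b_s:=\beta I(f(s+\cdot))\to1$. The new control is admissible. The habit inherited from before time $s$ satisfies, for each $u\ge0$,
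$$\xi(s+u)+\int_0^sP(u+u')f(s-u')\,du'\longrightarrow Q(u)\qquad\text{as }s\to\infty .$$
By Fatou's lemma, the new continuation payoff, discounted to time $s$, has lower limit at least $\hat J$. The continuation payoff of $f$ tends to $1/\beta<\hat J$. For large $s$ this contradicts the optimality of $f$. ∎

### C.3 Proof of Proposition 2

Let $K$ vanish beyond $\ell$. For $\gamma$ close to one, (4) holds and $P\le L:=\|K\|_\infty e^{B\ell}$.

At the balanced data, take $f(\ell+u):=u^{1/\eta}$ for $0<u\le1$, and $f:=0$ at all other positive times. This control is admissible because $f\le1$. We count the utility flow as zero where $f=0$. By the argument in footnote 2, this convention does not affect the conclusion.

For $0<u\le1$ the history has been forgotten, so
$$H(\ell+u)\le L\int_0^ux^{1/\eta}dx\le L\eta\,f(\ell+u).$$
Hence $y(\ell+u)\ge(L\eta)^{-\gamma p}u$, and
$$J(f)\ge\tfrac12\,e^{-B(\ell+1)}(L\eta)^{-\gamma p}.$$
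As $\gamma\to1$ we have $\eta\to0$, so this bound tends to infinity, while the payoff $1/\beta$ of the BGP tends to $1/\theta$. ∎
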